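# WHEN DOES LINEAR ALGEBRA HELP A STEADY-STATE SIMULATION? A SHARP THRESHOLD FOR REVERSIBLE JUMP PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The COSIMLA estimator of a stationary expectation computes the first part of each regenerative cycle by linear algebra and simulates the rest. It was introduced as a variance reduction technique. We show that it can be less efficient than the ordinary time average by an arbitrarily large factor, and we determine the exact worst case for reversible Markov jump processes. If the linear algebra accounts for a fraction $\theta$ of the expected transitions in a cycle, the worst ratio of work-normalized asymptotic variances is $(1-\theta)/(1-e^{-2})$. For this class, COSIMLA is therefore guaranteed not to lose precisely when $\theta\ge e^{-2}$. We also give a correction that never loses, with or without reversibility. We assume finite cycle variances, finitely many transitions out of each state, and proportional allocation of paths when there are several regeneration states.

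## 1 INTRODUCTION

This paper asks whether computing part of a steady-state simulation exactly can make the answer worse, and by how much. The question concerns COSIMLA, the method of (Zheng, Infanger, and Glynn 2022). One fixes a regeneration state inside a finite "center" $A$. Linear equations give the expected reward collected before a cycle leaves $A$, together with the law of the exit state. Only the remainder of the cycle is simulated. The method has since been extended to finite regeneration sets (Glynn and Zheng 2023) and used within policy iteration (Tang, Glynn, and Zheng 2024).

Its authors interpret COSIMLA as conditional Monte Carlo and conclude that it is always more efficient than the time average. This holds when there is only one exit state, as in their experiments, but not in general. The rewards collected before and after the exit can cancel, and replacing the first by its mean destroys the cancellation. Their consistency results and confidence intervals are unaffected.

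Let $\rho$ be the ratio of the work-normalized variance of COSIMLA to that of the time average. Let $\theta$ be the fraction of a cycle's expected transitions that the linear algebra accounts for. Under the assumptions listed in the abstract, our main result is that every reversible Markov jump process satisfies

$$\rho\le\frac{1-\theta}{1-e^{-2}}=(1.1565\ldots)(1-\theta),$$

for every reward, center and regeneration set. The constant is best possible for each $\theta\in(0,1)$, even among birth-death processes whose center carries almost all of the stationary mass. A similar bound, not claimed to be sharp, holds for lazy reversible chains in discrete time.

Without reversibility there is no universal bound. For one regeneration state, and allowing the linear system to be solved incompletely, we characterize the worst loss for each process, up to constants, by a ratio of capacities. Finally, two more linear solves per regeneration state give an estimator with $\rho\le1-\theta$ for every process.

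Other forms of conditioning along a Markov chain are known to increase variance in some cases; see (Geyer 1995) and (Delmas and Jourdain 2009). For positive results on look-ahead conditioning, see (McKeague and Wefelmeyer 2000) and (Azaïs, Henry, and Péchoux 2026). These papers condition individual terms of a time average, and we know of no earlier bound on the loss from integrating out an initial segment of a cycle. The classical Dirichlet principle would give the constant $3/2$ above. The sharp constant comes from a weighted version of that principle, Lemma 1, which we believe is new.

Section 2 derives a formula for $\rho$ and gives counterexamples. Section 3 treats reversible processes, and Section 4 treats general ones. Section 5 evaluates a small example.

## 2 THE EFFICIENCY OF COSIMLA

Let $Y=(Y_j:j\ge0)$ be an irreducible positive recurrent Markov chain on a discrete set $S$, with stationary distribution $\mu$. Assume that each row of its transition matrix $P$ has finitely many nonzero entries. The process of interest stays in $Y_j$ for a time $m(Y_j)\xi_j$, where $m>0$ and $\mu m<\infty$. We consider two cases.

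- In the *discrete case*, $\xi_j=1$. With $m\equiv1$ this is a Markov chain. With general $m$ it is a jump process after discrete-time conversion (Fox and Glynn 1986).
- In the *jump case*, the $\xi_j$ are independent unit exponentials, independent of $Y$. This is a Markov jump process with embedded chain $Y$.

The stationary distribution is $\pi(x)=\mu(x)m(x)/\mu m$. Given a real reward $r$ with $\pi|r|<\infty$, we wish to compute $\alpha=\pi r$. Fix finite sets $K\subseteq A\ne S$ and a state $z\in K$, with return time $\tau(z)$. Put $f=m(r-\alpha)$, and assume that

$$E_z\Big(\sum_{j<\tau(z)}f(Y_j)\xi_j\Big)^2<\infty .$$

By irreducibility, the same then holds under every $P_x$. These assumptions are in force throughout.

We use the standard martingale representation; see, for example, (Glynn and Iglehart 1995). The function $g(x)=E_x\sum_{j<\tau(z)}f(Y_j)$ satisfies $g-Pg=f$ and $g(z)=0$. The variables

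$$\Delta_j=f(Y_j)\xi_j+g(Y_{j+1})-g(Y_j)$$

are martingale differences, and their partial sums up to $\tau(z)$ are bounded in $L^2$. Put $\Gamma(x)=E_x(g(Y_1)-g(x))^2$. The conditional variance of $\Delta_j$ is $\omega(Y_j)$, where

$$\omega=\Gamma-f^2\ \text{ (discrete case)},\qquad \omega=\Gamma\ \text{ (jump case)}.\tag{1}$$

By the regenerative central limit theorem (CLT), the time average has asymptotic variance $\mu\omega/(\mu m)^2$ per transition.

We next define COSIMLA with regeneration set $K$. When $K=\{z\}$ and $\xi_j=1$, it is the estimator of (Zheng, Infanger, and Glynn 2022). Larger sets follow the idea of (Glynn and Zheng 2023). Put

$$\tau=\inf\{j\ge1:Y_j\in K\},\quad T=\inf\{j\ge0:Y_j\notin A\},\quad W=Y_T,\quad p_x=P_x(T<\tau).$$

For $x\in K$, let $P_K(x,\cdot)$ be the law of $Y_\tau$. Let $\kappa_r(x)$ and $\kappa_1(x)$ be the expected reward and expected duration up to $\tau$.

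Linear algebra on $A$ gives $p_x$, the law of $W$ given $T<\tau$, and the contributions to these three quantities up to $T\wedge\tau$. The remaining contributions are estimated by $p_x$ times an average over $n_x$ independent paths, each run from a copy of $W$ until it hits $K$. If $\hat\nu$ is a stationary distribution of the estimate $\hat P_K$, the estimator is $\alpha_n=\hat\nu\hat\kappa_r/\hat\nu\hat\kappa_1$.

We use the *proportional allocation* $n_x\sim n\mu(x)p_x$, which gives each $x$ the share of paths it would receive in a long run. This is no restriction when $K=\{z\}$. An optimal allocation can only do better.

On $K$ we have $\kappa_r-\alpha\kappa_1+P_Kg-g=0$, by optional stopping. Since also $\hat\nu(\hat P_Kg-g)=0$,

$$\alpha_n-\alpha=\frac{\sum_{x\in K}\hat\nu(x)p_x(\bar Z_x-EZ_x)}{\hat\nu\hat\kappa_1}.$$

Here $\bar Z_x$ is the average of $n_x$ copies of a variable $Z_x$ having the law of

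$$\sum_{T\le j<\tau}f(Y_j)\xi_j+g(Y_\tau)=g(W)+\sum_{T\le j<\tau}\Delta_j$$

under $P_x(\cdot\mid T<\tau)$. Almost surely, $\hat\nu(x)\to\mu(x)/\mu(K)$ and $\hat\nu\hat\kappa_1\to\mu m/\mu(K)$. Hence $n^{1/2}(\alpha_n-\alpha)$ satisfies a CLT with variance

$$\frac{\sum_{x\in K}\mu(x)p_x\operatorname{Var}Z_x}{(\mu m)^2}=\frac{\beta+\mu(u\omega)}{(\mu m)^2},$$

where $\beta$ and $u$ are defined by

$$\beta=\sum_{x\in K}\mu(x)p_x\operatorname{Var}_x(g(W)\mid T<\tau),\qquad \mu(y)u(y)=\sum_{x\in K}\mu(x)E_x\sum_{T\le j<\tau}\mathbf 1(Y_j=y).$$

To interpret $u$, decompose a stationary two-sided version of $Y$ at its last visit to $K$. This shows that $u(y)$ is the probability, given $Y_0=y$, that the last visit to $K\cup A^c$ at or before time $0$ was to $A^c$. In particular, $0\le u\le1$. This is the backward committor of (Metzner, Schütte, and Vanden-Eijnden 2009).

The *share* of the linear algebra is

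$$\theta=\sum_{x\in K}\mu(x)E_x(T\wedge\tau)=1-\mu u .$$

For $K=\{z\}$ it equals $E_z(T\wedge\tau)/E_z\tau$. Computing $\alpha_n$ takes asymptotically $n(1-\theta)$ simulated transitions. Following (Glynn and Whitt 1992), we compare estimators by the product of variance and work. As in the original analysis, we ignore the fixed cost of the linear algebra. The ratio of the two products is

$$\rho=(1-\theta)\,\frac{\beta+\mu(u\omega)}{\mu\omega},\tag{2}$$

with the convention $0/0=0$.

Inequality (5) of (Zheng, Infanger, and Glynn 2022) states that the fraction in (2) is at most one. Its derivation treats the conditional mean of the initial segment, given the path after $T$, as a constant. In fact that mean depends on whether and where the cycle exits.

**Example 1** Let $S=\{0,\pm1,\dots,\pm(2L-1)\}$ and $m\equiv1$. From $0$ the chain moves to $1$ or $-1$ with equal probability. It then moves deterministically outward to $\pm(2L-1)$ and returns to $0$. Take $K=\{0\}$ and $A=S\setminus\{\pm L\}$, so that $\pi(A)=1-1/(2L)$ and $\theta=1/2$.

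Let $r=1+f$, where $f(0)=0$, $f(\pm i)=\mp1$ for $0<i<L$, and $f(\pm i)=\pm1$ for $i\ge L$. The sum of $f$ over a cycle is $\pm1$, while its sum over the simulated part is $\pm L$. We have $g(\pm i)=\pm\min(i,2L-i)$ and $\beta=L/2$. Formula (2) gives $\rho=L^2/2$ in the discrete case and $\rho=(L+1)/4$ in the jump case.

**Example 2** Consider discrete-time simple random walk on the cycle $\mathbb Z_4$, which is reversible. Take $K=\{0\}$ and $A=\{0,1\}$, and let $r$ be the indicator of the odd states. Then $g=r/2$ and $\omega=0$. The exit state can have either parity, so $\beta>0$ and $\rho=\infty$.

## 3 COSIMLA FOR REVERSIBLE PROCESSES

Example 2 relies on periodicity. Random holding times or laziness exclude this effect, and reversibility then limits the loss.

**Theorem 1** *Under the assumptions of Section 2, suppose that $P$ is reversible. In the jump case, put $\delta=1$. In the discrete case, assume that $P(x,x)\ge\delta>0$ for all $x$. Then, for every $r$, $K$ and $A$,*

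$$\rho\le\frac{1-\theta}{1-e^{-2\delta}} .$$

*In particular, $\rho\le1$ whenever $\theta\ge e^{-2\delta}$.*

Let $\partial A$ be the finite set of states in $A^c$ accessible from $A$ in one step. For $x\in K$ and $w\in\partial A$, put $q(x,w)=\mu(x)P_x(T<\tau,W=w)$. Then

$$\beta\le V:=\sum_{x\in K}\sum_{w\in\partial A}q(x,w)(g(w)-g(x))^2.\tag{3}$$

In view of (2), we need to bound $V$ by an energy that puts little weight on states where $u$ is near one.

We work on the electrical network with conductances $c(x,y)=\mu(x)P(x,y)$; see (Lyons and Peres 2016) for background. Keep the edges that have at least one end in $A$, except for loops and edges with both ends in $K$. For $b\in K\cup\partial A$ and $y\in A\cup\partial A$, let $h_b(y)$ be the probability that the chain from $y$ first meets $K\cup\partial A$ at $b$, counting time $0$. By reversibility and a first-step decomposition,

$$u=\sum_{w\in\partial A}h_w,\qquad \bar u:=1-u=\sum_{x\in K}h_x,\qquad q(x,w)=\sum_yc(x,y)h_w(y).\tag{4}$$

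Regard each edge as an interval of length $1/c(x,y)$, and extend $g$, $u$ and the $h_b$ linearly along it. A prime denotes differentiation along an edge, and $\int$ denotes integration over all edges. A dot denotes the derivative of a function on $[0,1]$.

**Lemma 1** *Let $P$ be reversible. Suppose that $\varphi\in C^1[0,1]$ satisfies $\varphi(0)=0$, $\varphi(1)=1$, $\dot\varphi>0$ and*

$$t(1-t)\dot\varphi(t)\le2\varphi(t)(1-\varphi(t)),\qquad0\le t\le1.\tag{5}$$

*Then, for every real function $g$ on $A\cup\partial A$,*

$$V\le\int\frac{(g')^2}{\dot\varphi(u)} .$$

The case $\varphi(t)=t$ follows from the classical Dirichlet principle.

*Proof.* By (4), the statement concerns only a finite network. We may assume that $0<u<1$ on $A\setminus K$. Otherwise, join every state of $A\setminus K$ to $K$ and to $\partial A$ by edges of conductance $\varepsilon$, and let $\varepsilon\downarrow0$. Both sides of the inequality are continuous in $\varepsilon$.

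A *field* is a function that is $C^1$ on each closed edge and changes sign when the edge's orientation is reversed. Its *outflow* at a vertex is the sum of its values there, with the incident edges oriented away from the vertex. For any field $F$, the integral $\int F'$ is minus the sum of all outflows.

Call a field *balanced* if its outflow vanishes on $A\setminus K$. Each $h_b'$ is balanced, because $h_b$ is harmonic there. So is any combination of the $h_b'$ whose coefficients are continuous at those vertices.

*Step 1: two representations of $V$.* For $x\in K$ and $w\in\partial A$, put $j_{xw}=h_xh_w'-h_wh_x'$. This field is balanced and is constant on each edge. Its outflow is $q(x,w)$ at $x$, and is zero at every vertex other than $x$ and $w$. Its outflow at $w$ is therefore $-q(x,w)$. Thus

$$\int j_{xw}k'=q(x,w)(k(w)-k(x))$$

for every continuous function $k$ that is $C^1$ on each edge. Define

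$$J_1=\sum_{x,w}(g(w)-g(x))j_{xw},\qquad J_2=\sum_{x,w}(g(w)-g(x))^2j_{xw}.$$

Taking $k=g$ and then $k=\varphi(u)$ gives

$$V=\int J_1g'=\int\dot\varphi(u)\,u'J_2.\tag{6}$$

By the first equality and the Cauchy–Schwarz inequality, it suffices to prove that

$$\int\dot\varphi(u)J_1^2\le V.\tag{7}$$

*Step 2: a pointwise identity.* Define $\psi,\eta,U,\bar U$ by

$$\sum_wg(w)h_w=u\psi,\qquad\sum_wg(w)^2h_w=u\psi^2+U,$$

$$\sum_xg(x)h_x=\bar u\eta,\qquad\sum_xg(x)^2h_x=\bar u\eta^2+\bar U .$$

On an edge that meets $K$, all the $h_w$ are proportional to $u$, so $\psi$ is constant. Likewise, $\eta$ is constant on an edge that meets $\partial A$. Hence these four functions are smooth on each closed edge, and they are continuous at the vertices of $A\setminus K$.

Put $F=\bar uU'+Uu'$ and $\bar F=\bar Uu'-u\bar U'$. Expanding the definitions of $J_1$ and $J_2$, we find that

$$J_1=(\psi-\eta)u'+u\bar u(\psi'+\eta'),$$

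$$J_2=(\psi-\eta)^2u'+2u\bar u(\psi-\eta)(\psi'+\eta')+F+\bar F.$$

Consequently,

$$u'J_2=J_1^2-u^2\bar u^2(\psi'+\eta')^2+u'F+u'\bar F.\tag{8}$$

*Step 3: integration by parts.* Since $u$ and $u\psi$ are linear on each edge, $2u'\psi'+u\psi''=0$, and so $(u\psi^2)''=2u(\psi')^2$. Since $u\psi^2+U$ is also linear, $U''=-2u(\psi')^2$. Similarly, $\bar U''=-2\bar u(\eta')^2$. It follows that

$$F'=-2u\bar u(\psi')^2,\qquad\bar F'=2u\bar u(\eta')^2 .$$

We have $U'=\sum_w(g(w)-\psi)^2h_w'$ and $\bar U'=\sum_x(g(x)-\eta)^2h_x'$, so $F$ and $\bar F$ are balanced. Moreover, $F$ vanishes on $\partial A$, where $\bar u=U=0$, and $\bar F$ vanishes on $K$, where $u=\bar U=0$.

Thus $\varphi(u)F$ and $(1-\varphi(u))\bar F$ have zero outflow at every vertex, and their derivatives integrate to zero. Writing $\varphi$ and $\dot\varphi$ for $\varphi(u)$ and $\dot\varphi(u)$, we obtain

$$\int\dot\varphi\,u'F=2\int\varphi\,u\bar u(\psi')^2,\qquad\int\dot\varphi\,u'\bar F=2\int(1-\varphi)\,u\bar u(\eta')^2 .$$

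Together with (6) and (8), this yields

$$V-\int\dot\varphi J_1^2=\int u\bar u\Big[2\varphi(\psi')^2+2(1-\varphi)(\eta')^2-u\bar u\dot\varphi\,(\psi'+\eta')^2\Big].$$

The Cauchy–Schwarz inequality gives $\varphi(1-\varphi)(\psi'+\eta')^2\le\varphi(\psi')^2+(1-\varphi)(\eta')^2$. By (5), the bracket is therefore non-negative, which proves (7). ∎

*Proof of Theorem 1.* Put $\Lambda=1/(1-e^{-2\delta})$ and

$$\varphi(t)=\frac1{2\delta}\log\frac{\Lambda}{\Lambda-t}.\tag{9}$$

Then $\varphi(0)=0$, $\varphi(1)=1$ and $1/\dot\varphi(t)=2\delta(\Lambda-t)$. With $s=\varphi(t)$ we have $t=\Lambda(1-e^{-2\delta s})$. Since $\coth a\ge1/a$ for $a>0$,

$$t(1-t)\dot\varphi(t)=\frac1{\delta\coth(\delta s)+\delta\coth(\delta(1-s))}\le s(1-s).$$

So Lemma 1 applies. The edge $\{x,y\}$ contributes

$$\delta\,c(x,y)\big(2\Lambda-u(x)-u(y)\big)(g(y)-g(x))^2$$

to the integral in the lemma. Summing over edges gives $V\le\delta\,\mu((\Lambda-u)\Gamma)$.

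In the jump case, $\omega=\delta\Gamma$. In the discrete case, the Cauchy–Schwarz inequality gives $f^2=(g-Pg)^2\le(1-\delta)\Gamma$, so $\omega\ge\delta\Gamma$ by (1). In either case,

$$V+\mu(u\omega)\le\Lambda\,\mu\omega.\tag{10}$$

The theorem now follows from (2) and (3). ∎

**Theorem 2** *For every $\theta\in(0,1)$ and $\varepsilon>0$, there is a finite birth-death jump process, with one regeneration state, a non-negative reward, and a center of share $\theta$, such that $\pi(A)>1-\varepsilon$ and*

$$\rho>\frac{1-\theta}{1-e^{-2}}-\varepsilon .$$

*Proof.* Let $S=\{-M,\dots,M\}$, $K=\{0\}$, $A=\{x:|x|<M\}$ and $m\equiv1$. Give the edges $\{i-1,i\}$ and $\{1-i,-i\}$ weight $c_i$, and let $Y$ move in proportion to these weights. Take $c_1=as$, $c_{M-1}=(1-a)s$, and $c_i=1$ otherwise. Here $a\in[a_0,a_1]$ with $0<a_0<\theta<a_1<1$, and $s$ is large enough that every $c_i\ge1$.

The increments $u_i-u_{i-1}$ of $u_i=u(\pm i)$ are proportional to $1/c_i$, so each is at most $1/(M-2)$. Also, $c(i-1,i)(u_i-u_{i-1})=q$ for every $i$, where $q=q(0,M)$.

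Take $\varphi$ and $\Lambda$ from (9) with $\delta=1$. Put $g(\pm i)=\pm\varphi(u_i)$ and $r=\alpha+g-Pg$, with the constant $\alpha$ large enough that $r\ge0$. Then $\pi r=\alpha$, and $g$ is the function defined in Section 2. Since $g(W)=\pm1$ with equal probability, $\beta=2q$. Writing $d_i=g(i)-g(i-1)$, we obtain

$$\frac{\beta+\mu(u\omega)}{\mu\omega}=\frac{1+\sum_i(u_{i-1}+u_i)\,d_i^2/(u_i-u_{i-1})}{2\sum_id_i^2/(u_i-u_{i-1})}.\tag{11}$$

These are Riemann sums. As $M\to\infty$, uniformly in $a$ and $s$, the ratio tends to

$$\frac{1+2\int_0^1t\dot\varphi(t)^2dt}{2\int_0^1\dot\varphi(t)^2dt}=\Lambda .$$

The last equality holds because $2(\Lambda-t)\dot\varphi^2=\dot\varphi$ integrates to one.

It remains to fix the share. For fixed $M$, let $s\to\infty$. Then $\pi(A)\to1$ uniformly in $a$, and the share tends to $1-(1-a)(M-3)/(M-2)$. If first $M$ and then $s$ is large, the share is below $\theta$ at $a_0$ and above $\theta$ at $a_1$. By continuity, it equals $\theta$ for some $a$ in between. ∎

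**Remark 1** Suppose that discrete-time conversion is used within COSIMLA but not in the time average. This only decreases $\mu(u\omega)$, so Theorem 1 holds with $\delta=1$.

Theorem 2 also remains true. In its proof, $f(0)=0$, and $\mu(i)|f(i)|$ is $O(q/M)$ for $0<i<M$ and $O(q)$ for $i=M$. Since $\mu(i)\ge q/(u_i-u_{i-1})$, we get $\mu(f^2)=O(q/M)$, whereas $\mu\Gamma$ is of order $q$.

The same estimate applies to the chain $\delta I+(1-\delta)P$. Hence the best constant in the discrete case of Theorem 1 lies between $1/(1-e^{-2})$ and $1/(1-e^{-2\delta})$.

## 4 COSIMLA FOR GENERAL PROCESSES

We first identify the feature of a process that permits losses like those in Examples 1 and 2. Take $K=\{z\}$, and allow the linear system to be solved incompletely. More precisely, let $T$ be any stopping time of $Y$, possibly randomized, that is no later than the exit time of some finite set. Summing finitely many terms of a Neumann series corresponds to capping the exit time at a constant. Damping the solution corresponds to setting $T=0$ with a fixed probability. The derivation of (2) is unchanged. Let $\rho^*$ be the supremum of $\rho$ over all such $T$ and all rewards allowed in Section 2.

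For a function $k$ on $S$, put

$$\mathcal E(k)=\sum_x\mu(x)\operatorname{Var}_xk(Y_1)\ \text{ (discrete case)},\qquad\mathcal E(k)=\sum_x\mu(x)E_x(k(Y_1)-k(x))^2\ \text{ (jump case)}.$$

Then $\mathcal E(g)=\mu\omega$, and $\mathcal E(k)$ is a non-negative combination of the squares $(k(y)-k(y'))^2$. For nonempty $D\subseteq S\setminus\{z\}$, define

$$\operatorname{cap}(D)=\mu(z)P_z(Y_j\in D\text{ for some }j<\tau),$$

$$C(D)=\inf\{\mathcal E(k):0\le k\le1,\ k(z)=0,\ k=1\text{ on }D\},$$

and put $\gamma=\sup_D\operatorname{cap}(D)/C(D)$.

In the jump case, $C(D)/2$ is the corresponding capacity of the symmetrized process; see (Gaudillière and Landim 2014). So $2\gamma$ is the largest factor by which irreversibility increases the rate of crossings between $z$ and a set.

**Theorem 3** *Under the assumptions of Section 2, with $K=\{z\}$ and incomplete solves allowed,*

$$\tfrac4{27}\gamma\le\rho^*\le1+12\gamma .$$

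*Proof.* For the upper bound, assume that $\gamma<\infty$. We use the truncation argument behind the capacitary inequality of (Maz'ya 2011); see also (Schlichting and Slowik 2019). For $i\in\mathbb Z$, put

$$D_i=\{|g|\ge2^i\},\qquad g_i=\min\big((|g|-2^{i-1})^+,2^{i-1}\big).$$

Then $C(D_i)\le4^{1-i}\mathcal E(g_i)$ whenever $D_i$ is nonempty. Since $\sum_i|g_i(y)-g_i(y')|\le|g(y)-g(y')|$, we have $\sum_i\mathcal E(g_i)\le\mathcal E(g)$. Also, $g^2\le3\sum_i4^i\mathbf 1_{D_i}$. Therefore

$$\beta\le\mu(z)E_z[g(Y_T)^2;T<\tau]\le3\sum_i4^i\operatorname{cap}(D_i)\le12\gamma\,\mu\omega,$$

and (2) gives the upper bound.

For the lower bound, fix $D$ and a function $g$ admissible in the definition of $C(D)$. Take $r=(g-Pg)/m$. The cycle variance is finite because $\omega$ is bounded. Let $S_n\uparrow S$ be finite sets containing $z$. With probability $2/3$ set $T=0$, and otherwise let $T$ be the exit time of $S_n\setminus D$.

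Let $a_n$ be the probability that the chain from $z$ exits $S_n\setminus D$ before $\tau$ and does so at a state of $D$. Then $\mu(z)a_n\to\operatorname{cap}(D)$, and

$$\beta\ge\mu(z)\min_t\Big[\tfrac23t^2+\tfrac13a_n(1-t)^2\Big]\ge\tfrac29\mu(z)a_n .$$

Since $1-\theta\ge2/3$, we get $\rho^*\ge\frac4{27}\operatorname{cap}(D)/\mathcal E(g)$. Now optimize over $g$ and $D$. ∎

The lower bound does need incomplete solves. On a single directed cycle, every center has a deterministic exit state, so $\beta=0$.

**Remark 2** Incomplete solves do not change Theorem 1 when $K=\{z\}$. The left side of (10) is then $\mu(z)E_z[s(Y_T);T<\tau]$, where $s(y)=g(y)^2+E_y\sum_{j<\tau}\omega(Y_j)$. Maximizing this over stopping times bounded by the exit time of $A$ is a finite-state optimal stopping problem. The maximum is attained either by $T=0$, with value $\mu\omega$, or by the exit time of a subset of $A$, to which (10) applies.

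**Remark 3** In the jump case, suppose that the flow $\mu(x)P(x,y)$ is a non-negative combination of directed cycles of length at most $\ell$. Put $\sigma=1/\sin(\pi/\ell)$. Then $\rho\le(1-\theta)(1+\sigma^2)$ for every $r$, $K$ and $A$.

To prove this, we may take $g$ bounded, since truncating it at a high level preserves $V$ and does not increase $\mathcal E(g)$. Let $\tilde g$ agree with $g$ off $A\setminus K$ and be harmonic on $A\setminus K$. Before $T\wedge\tau$, all increments of $\tilde g(Y_j)$ after the first are martingale differences, so $V\le\mathcal E(\tilde g)$. Moreover,

$$\mathcal E(\tilde g)=2\langle g,(I-P)\tilde g\rangle_\mu\le\sigma\sqrt{\mathcal E(g)\mathcal E(\tilde g)}.$$

This is the sector condition for cycles; compare (Komorowski, Landim, and Olla 2012). It follows from Fourier expansion on each cycle, using $|1-e^{it}|/(1-\cos t)=1/|\sin(t/2)|$, and then the Cauchy–Schwarz inequality over cycles. Hence $V\le\sigma^2\mu\omega$, as required.

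For example, consider $d$ stable exponential single-server queues in tandem with Poisson arrivals. By the product form, the stationary flow is a combination of the cycles $x\to x+e_1\to\dots\to x+e_d\to x$. For $d=2$ we obtain $\rho\le\frac73(1-\theta)$ at all stable traffic intensities.

We now return to general $K$, with $T$ the exit time of $A$, and correct the estimator. Put

$$b_r(x,w)=E_x\Big[\sum_{j<T}m(Y_j)r(Y_j)\ \Big|\ T<\tau,\ W=w\Big].$$

Add $b_r(x,W)-E_x[b_r(x,W)\mid T<\tau]$ to the reward of each simulated path. Add the corresponding term with $r\equiv1$ to its duration. No expectation changes, so consistency is preserved, and the CLT is derived as before.

The correction requires no further simulation. Let $B(y,y')=P(y,y')\mathbf 1(y'\notin K)$ for $y,y'\in A$. Let the row vectors $\chi_x$ and $\zeta_x$ solve

$$\chi_x(I-B)=\mathbf 1_{\{x\}},\qquad\zeta_x(I-B)=\chi_x\operatorname{diag}(mr).$$

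Decomposing the path at time $j$ gives $b_r(x,w)=\zeta_xP(\cdot,w)/\chi_xP(\cdot,w)$. COSIMLA already computes $\chi_x$. The reward and the duration therefore need two further solves per $x$, with the same matrix.

**Theorem 4** *Under the assumptions of Section 2, the ratio $\rho'$ for the corrected estimator satisfies $\rho'\le1-\theta$. For fixed $K$, it does not increase when $A$ is enlarged.*

*Proof.* Put $\Xi=\sum_{j<\tau}\Delta_j$ and $b=b_r-\alpha b_1$. Let $\mathcal G_A$ be generated by the event $\{T<\tau\}$ and, on that event, by the path and holding times from $T$ to $\tau$, re-indexed from zero. By the strong Markov property, on $\{T<\tau\}$,

$$E_x[\Xi\mid\mathcal G_A]=b(x,W)+g(W)+\sum_{T\le j<\tau}\Delta_j-g(x).$$

Up to an additive constant, this is the corrected version $Z_x'$ of $Z_x$. Thus

$$p_x\operatorname{Var}Z_x'=\min_tE_x\big[(E_x[\Xi\mid\mathcal G_A]-t)^2;T<\tau\big]\le E_x\Xi^2.\tag{12}$$

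Since $\sum_{x\in K}\mu(x)E_x\Xi^2=\mu\omega$, the first claim follows.

If $A\subseteq A'$, the exit time $T'$ of $A'$ is at least $T$. Hence $\mathcal G_{A'}\subseteq\mathcal G_A$ and $\{T'<\tau\}\subseteq\{T<\tau\}$. By the conditional Jensen inequality, the minimum in (12) does not increase. Neither does $1-\theta$. ∎

Stratifying on $W$ is an alternative that removes $\beta$ altogether, but it requires at least one path for every exit state. The correction above has no such requirement.

## 5 NUMERICAL EXAMPLE

The worst case is nearly reached by very small centers. Consider the jump process from the proof of Theorem 2 with all weights equal, extended to $\{-L,\dots,L\}$. Keep $K=\{0\}$ and $A=\{x:|x|<M\}$, where $M\le L$. Then $u_i=i/M$ for $i\le M$, and $\theta=M/(2L)$.

Let $g$ be odd and constant beyond $M$, with increments $d_i=1/(2M\lambda-2i+1)$ for $1\le i\le M$. Choose $\lambda\ge1$ so that $\sum_id_i=1$. Formula (11) gives $\rho=(1-\theta)\lambda$. For the corrected estimator, summation by parts gives

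$$b(0,M)=M\sum_{i=1}^{M-1}(d_i-d_{i+1})u_i(1-u_i)=2-2\lambda .$$

The correction therefore replaces the term $1$ in the numerator of (11) by $(3-2\lambda)^2$. Table 1 evaluates these formulas; no simulation is involved.

Table 1: Variance ratios for the symmetric birth-death process.

| Center size $2M-1$ | COSIMLA, $\rho/(1-\theta)$ | Corrected, $\rho'/(1-\theta)$ |
|---|---|---|
| 3 | 1.104 | 0.945 |
| 5 | 1.130 | 0.949 |
| 9 | 1.146 | 0.956 |
| Upper bound | 1.157 | 1 |

For $M=2$ we have $\lambda=(3+\sqrt2)/4$. With this three-state center, COSIMLA loses to the time average as soon as $L\ge11$.

## 6 CONCLUSION

Replacing the beginning of a regenerative cycle by its exact mean can increase variance. For reversible jump processes the worst increase is the factor $1/(1-e^{-2})$. The saved transitions make up for it in every such process exactly when the linear algebra accounts for at least $e^{-2}\approx13.5\%$ of the cycle. Without reversibility the loss can be arbitrarily large, and the correction of Section 4 removes it.

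We have not determined the best constant for lazy reversible chains in discrete time, or for the processes of Remark 3.
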